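# How Many Samples Does Adaptive Robust Training Memorize?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Adaptive Alternation Algorithm (AAA) of Talak, Georgiou, Shi and Carlone weights each sample by the derivative of a robust loss kernel. It rescales the kernel so that the mean weight stays at $\zeta$, the presumed fraction of inliers. We ask how many of the $n$ samples AAA keeps when the classifier is able to fit all of them.

We first show that, for smooth homogeneous classifiers in the late phase of cross-entropy training, the AAA flow converges in direction. Depending on the kernel's tail, the limit is a stationary point of a hard-margin problem on a subset of the data, of a ramp-loss problem, or of the hard-margin problem on all the data. Secondly, we determine the size of the subset. At regular limits, and for almost every initialization, it lies between $\zeta n$ and $4\zeta n+1$ for the Geman–McClure kernel, and between $\zeta n$ and $e\zeta n+1$ for the Welsch kernel. These bounds are attained to within one sample. Thirdly, for linear classifiers we characterize exactly which subsets attract an open set of initializations. In a label-noise model, memorizing every flipped label remains stable when $\zeta$ is near the true inlier fraction, while a suitable smaller $\zeta$ recovers exactly the clean samples.

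## 1 Introduction

A large classifier can fit any labels, including the wrong ones. Reweighting the samples often does not prevent this. For overparameterized linear models, weights with positive limits lead to the same maximum-margin classifier as no weighting at all (Zhai et al., 2023).

Talak et al. (2025) propose a reweighting scheme to which this result need not apply. Given losses $f_i(w)$ and a concave kernel $\sigma$, their algorithm descends $\sum_i u_if_i(w)$ with

$$
u_i=\sigma'\big(f_i(w)/c\big),\qquad c\ \text{ chosen so that }\ \frac1n\sum_{i=1}^n u_i=\zeta. \tag{1}
$$

As the losses shrink, so does $c$, and a sample that falls behind may be dropped for good. They read $u_i$ as an inlier probability and $\zeta$ as the inlier fraction. With a truncated kernel, rule (1) selects the $\zeta n$ smallest losses, and they present smooth kernels as a generalization of this selection.

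This suggests that about $\zeta n$ samples are kept in the end. A smooth kernel, however, can spread the same total weight over more samples, and (1) places no visible limit on how thinly. We show that the training dynamics imposes a limit, and we compute it.

### 1.1 Contribution

Our results are the following.

1. We prove directional convergence of the AAA flow for every kernel in Barron's robust family, and identify three regimes separated by the Cauchy kernel (Theorem 3).

2. We prove a sharp bound on memorization for bounded kernels (Theorem 6 and Corollary 9). Every kept sample, with at most one exception, uses up at least $u_*$ of the total weight $\zeta n$. Here $u_*=1/4$ for Geman–McClure and $u_*=1/e$ for Welsch. The constant does not depend on the data or on the depth of the model.

3. For linear classifiers, we give a necessary and sufficient condition for a given subset to be kept from an open set of initializations (Theorem 8).

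4. In a model with flipped labels, we find the exact value of $\zeta$ above which full memorization is stable. It is always below the inlier fraction (Proposition 10).

### 1.2 Organization

Section 2 reviews the kernels, and Section 3 states the problem. Section 4 gives a potential for the flow. Section 5 contains the main theorems, and Section 6 applies them to two examples. Sections 7 and 8 discuss related work and conclude. The proofs are in the appendix.

## 2 Background: Barron's Kernels

Up to a rescaling of $c$, the robust kernels of Barron (2019) satisfy $\sigma(0)=0$ and $\sigma'=\psi$, where

$$
\psi(r)=(1+\xi r)^{-1/\xi}\quad(\xi>0),\qquad \psi(r)=e^{-r}\quad(\xi=0).
$$

Barron's shape parameter is $2-2/\xi$. The kernel is bounded exactly when $\xi<1$.

On a well-classified sample, the derivative of the cross-entropy is nearly proportional to its value. The sample's contribution to the gradient is therefore governed by

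$$
\phi(r)=r\psi(r),
$$

which we call its *pull*. For $\xi<1$, the pull increases on $(0,r_*)$ and then decreases to zero. The location of the peak and the weight there are

$$
r_*=\frac1{1-\xi},\qquad u_*=\psi(r_*)=(1-\xi)^{1/\xi}\quad(u_*=1/e\text{ if }\xi=0).
$$

| Kernel in Talak et al. (2025) | $\xi$ | $u_*$ |
|---|---|---|
| Welsch–Leclerc, mean error, generalized cross-entropy | $0$ | $1/e$ |
| Geman–McClure | $1/2$ | $1/4$ |
| Cauchy–Lorentzian | $1$ | no peak |
| Charbonnier | $2$ | no peak |

## 3 Problem Statement

We consider binary classification with model weights $w\in\mathbb R^d$. The margin $q_i(w)$ is the label of sample $i$ times the model's output on it. The loss is $f_i=\ell(q_i)$, where $\ell(q)=\log(1+e^{-q})$.

**Assumption 1 (Homogeneous Model).** Each $q_i$ is $C^2$, semialgebraic, and positively homogeneous of a common degree $L\ge1$. Moreover, $0<\zeta<1$ and $n\zeta$ is not an integer.

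This covers linear classifiers, deep linear networks, and bias-free networks with cubed ReLU activations. The last condition can be met by an arbitrarily small change in $\zeta$. We make Assumption 1 throughout and set $k=\lceil n\zeta\rceil$.

Rule (1) has a unique solution $c(w)\in(0,\infty)$, which depends smoothly on the losses. We write $r_i=f_i/c$, so that $u_i=\psi(r_i)$. We study the full-batch, small-step limit of AAA,

$$
\dot w=-\frac1n\sum_{i=1}^n u_i(w)\nabla f_i(w). \tag{2}
$$

Let $R=\|w\|$ and $v=w/R$. The goal is to determine the limit of $v$ and the samples on which it rests.

## 4 A Potential for the Flow

Because $c$ moves, (2) is not the gradient flow of the robust loss. It does follow the gradient lines of another function. Put $A=\sum_i\phi(r_i)$ and $\pi_i=\phi(r_i)/A$, and define

$$
V=\begin{cases}c\,A^{\xi/(\xi-1)},&\xi\ne1,\\ c\prod_i(1+r_i)^{1/A},&\xi=1,\end{cases}\qquad G=-\log V,\qquad Q=\frac{cA}{n}.
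$$

Also let $m(q)=-\log\ell(q)$ and $\alpha_i=\pi_i\,m'(q_i)$.

**Lemma 2.** *Solutions of (2) exist for all $t\ge0$, and*

$$
\dot w=Q\nabla G,\qquad \nabla G=\sum_i\alpha_i\nabla q_i,\qquad \langle w,\nabla G\rangle=L(G+D), \tag{3}
$$

*where $-C_0\le D(w)\le C\log(2+R)$. The constant $C_0$ depends only on $n,\zeta,\xi$.*

We say that a trajectory *reaches the late phase* if $G>C_0$ at some time. This corresponds to the small-loss hypothesis of Lyu & Li (2020). For $\xi<1$, it holds as soon as $k$ of the losses fall below a constant depending only on $n,\zeta,\xi$ (see (7)). The remaining samples may be misclassified.

## 5 Theoretical Analysis

For $S\subseteq[n]$, consider the hard-margin problem

$$
\underset{w}{\text{Minimize}}\ \ \tfrac12\|w\|^2\quad\text{subject to}\quad q_i(w)\ge1\ \ (i\in S). \tag{P$_S$}
$$

### 5.1 Convergence in Direction

**Theorem 3 (Three Regimes).** *If a trajectory reaches the late phase, then $R\to\infty$ and $v$ converges to some $\bar v$. Write $\bar q_i=q_i(\bar v)$, and let $\theta$ be the $k$-th largest of these numbers. Then $\theta>0$. The weight $u_i$ tends to $1$ if $\bar q_i>\theta$ and to $0$ if $\bar q_i<\theta$. Furthermore:*

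1. *If $\xi<1$, then $\theta^{-1/L}\bar v$ is a KKT point of $(\mathrm P_S)$ for $S=\{i:\bar q_i\ge\theta\}$.*
2. *If $\xi=1$, then $\bar v$ is a positive multiple of $\sum_i a_i\nabla q_i(\bar v)$ for some $a\in[0,1]^n$. Here $a_i=1$ if $0<\bar q_i<\theta$, and $a_i=0$ if $\bar q_i\notin[0,\theta]$.*
3. *If $\xi>1$, then a positive multiple of $\bar v$ is a KKT point of $(\mathrm P_{[n]})$.*

*If $q_i(w)=\langle w,z_i\rangle$ and the data are separable, then every trajectory reaches the late phase.*

**Remark 4 (Unbounded Kernels).** Case 2 is the first-order condition of the ramp-loss SVM (Collobert et al., 2006), although (2) contains no regularizer. In case 3, which includes the Charbonnier kernel, every label is memorized whatever the value of $\zeta$. A sample whose weight tends to zero can then still have the largest pull.

### 5.2 Memorization Capacity

From here on $\xi<1$.

**Definition 5 (Retained Set and Its Cost).** The set $S$ in Theorem 3 is the *retained set*. Let $M=\{i:\bar q_i=\theta\}$. The limit is *regular* if the gradients $\nabla q_i(\bar v)$, $i\in M$, are linearly independent and their KKT multipliers $a_i$ are positive.

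For a regular limit, normalize $\sum_M a_i=1$ and label the samples so that $a_1$ is a largest multiplier. For $x>0$, put $r_1(x)=x$. For the other $i\in M$, let $r_i(x)\in(0,r_*]$ solve $\phi(r_i(x))=(a_i/a_1)\phi(x)$. Define

$$
U(x)=\sum_{i\in M}\psi(r_i(x)),\qquad \operatorname{cost}(S)=|S\setminus M|+\inf_{x>0}U(x). \tag{4}
$$

A sample outside $S$ may happen to be classified correctly, but it plays no part in the limiting optimality conditions.

**Theorem 6 (Memorization Capacity).** *Suppose a trajectory reaches the late phase and has a regular limit. Then all weights converge, and $S=\{i:\lim u_i>0\}$. On $M$, the limiting pulls are proportional to the multipliers $a_i$.*

*Unless the initialization lies in a fixed set of Lebesgue measure zero, $\lim u_i\ge u_*$ for all $i\in S\setminus\{1\}$. Consequently $\operatorname{cost}(S)\le n\zeta$, and*

$$
\zeta n<|S|<\frac{\zeta n}{u_*}+1. \tag{5}
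$$

**Remark 7 (Role of the Peak).** The samples in $M$ must advance at equal rates, which fixes the ratios of their pulls. Before the peak, a sample that falls behind pulls harder and catches up. Past the peak, it pulls less and falls further behind. The shared scale $c$ can stabilize one such sample, but not two. A similar count is known for chains of bistable springs (Puglisi & Truskinovsky, 2000).

### 5.3 Linear Classifiers

Let $q_i(w)=\langle w,z_i\rangle$ with separable data, and let $\hat w_S$ solve $(\mathrm P_S)$. We call a nonempty $S$ *closed* if $\langle\hat w_S,z_j\rangle<1$ for all $j\notin S$.

The data are *generic* if, for every nonempty $S$, the active constraints of $(\mathrm P_S)$ are linearly independent and have positive multipliers. Almost every separable data set is generic (Appendix E). Formula (4) then defines $\operatorname{cost}(S)$ from the active set and the multipliers of $(\mathrm P_S)$.

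**Theorem 8 (Attracting Subsets).** *For generic separable data, every trajectory converges to the direction of $\hat w_S$, where $S$ is its retained set, and the limit is regular.*

*For all but finitely many $\zeta$, the initializations with retained set $S$ contain a nonempty open set if*

$$
S\text{ is closed}\qquad\text{and}\qquad\operatorname{cost}(S)<n\zeta<|S|,
$$

*and they have measure zero otherwise.*

No assumption on the trajectory is needed here.

## 6 Examples

### 6.1 Orthogonal Samples

**Corollary 9 (Sharpness).** *Let $z_1,\dots,z_n$ be orthonormal. Every $S$ with $\zeta n<|S|<\zeta n/u_*$ is retained from a nonempty open set of initializations. If $\zeta>u_*$, then every sufficiently small initialization retains all $n$ samples.*

Thus the constant in (5) is optimal. On such data, the Geman–McClure kernel with $\zeta$ just above $1/4$ memorizes every label.

### 6.2 Flipped Labels

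Let $z_i=\mu+g_i$ for inliers and $z_i=-\mu+g_i$ for outliers. The $g_i$ are orthonormal and orthogonal to $\mu\ne0$. This is the limiting geometry of a Gaussian mixture with flipped labels as the dimension grows. Let $\lambda\in(0,1/2)$ be the outlier fraction, and set

$$
\Lambda=n\|\mu\|^2,\qquad \kappa=\frac{1+2\Lambda(1-\lambda)}{1+2\Lambda\lambda}\in\Big(1,\frac{1-\lambda}{\lambda}\Big).
$$

Define $r_\kappa<r_*$ by $\phi(r_\kappa)=\phi(r_*)/\kappa$, and put $u_\kappa=\psi(r_\kappa)>u_*$.

**Proposition 10 (Recovery and Memorization).**

1. *If $(1-\lambda)u_*<\zeta<(1-\lambda)u_\kappa$, then every sufficiently small initialization retains exactly the inliers.*
2. *Let $\zeta_{\rm mem}=(1-\lambda)u_\kappa+\lambda u_*$. If $\zeta>\zeta_{\rm mem}$, then a nonempty open set of initializations retains all $n$ samples. If $\zeta<\zeta_{\rm mem}$ and there are at least two outliers, then only a null set does.*
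3. *For every signal strength, $\ \zeta_{\rm mem}<1-\lambda-\lambda u_*\xi/(1-\xi)$.*

For Geman–McClure, $\zeta_{\rm mem}<1-5\lambda/4$. To rule out full memorization in this model, one must overstate the outlier fraction by more than a quarter.

## 7 Related Work

### 7.1 Implicit Bias

Soudry et al. (2018) prove that gradient descent on separable data converges to the maximum-margin direction. They also relate the limiting losses of support vectors to their multipliers, and the proportionality in Theorem 6 is the analogue of that relation. Ji et al. (2020) treat general convex losses. For homogeneous networks, Lyu & Li (2020) obtain KKT limit points, and Ji & Telgarsky (2020) prove directional convergence. Our proof of Theorem 3 uses the margin monotonicity argument of the former and follows the latter in using o-minimality. Zhai et al. (2023) allow time-varying weights with positive limits. *In these works the limit fits every sample. Here the dynamics chooses the constraints, and we determine how many it can choose.*

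### 7.2 Training in the Presence of Outliers

Shen & Sanghavi (2019) analyze iterative trimming, and Haddock et al. (2026) prove linear convergence of quantile-filtered SGD under convexity assumptions. Talak et al. (2025) analyze AAA for Polyak–Łojasiewicz losses, using a positive lower bound on all weights. Li et al. (2020) and Liu et al. (2020) show that wrong labels are ignored early in training and fitted later. Ou & Zhang (2023) interpret fixed robust losses through bell-shaped sample weights. Tsyurmasto et al. (2014) propose a margin quantile as an explicit objective. *We know of no earlier result on the number of samples that a smooth kernel keeps under rule (1).*

Special cases of the potential $V$ are classical. For $\xi=0$ it is the scale minimized by an S-estimator (Rousseeuw & Yohai, 1984). For $\xi=1$ it has the form of a Student-$t$ profile likelihood (Kent & Tyler, 1991), and for $\xi=2$ that of a concomitant-scale objective (Huber, 1981).

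## 8 Conclusion

With a bounded Barron kernel, the parameter $\zeta$ limits the retained fraction only to about $\zeta/u_*$, and this limit is attained. For linear classifiers, the subsets that can be retained are determined by their SVM multipliers. Our results concern the infinite-time, full-batch flow of smooth binary classifiers. For nonlinear models, we assume that the late phase is reached and, in Theorem 6, that the limit is regular. Stochastic steps, ReLU networks and multiclass losses remain open.

## Appendix

We write $x\asymp y$ if $x/y$ lies between two positive constants. "Definable" refers to the real exponential field, which is o-minimal (Wilkie, 1996). In particular, a definable subset of $\mathbb R$ is a finite union of points and intervals. The functions $c$, $G$ and $U$ are definable.

### A Proof of Lemma 2

Since $(1+\xi r)\psi'=-\psi$, differentiation verifies

$$
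(1-\xi)\sigma+\xi\phi=1-\psi. \tag{6}
$$

Regard $c,A,V$ as functions of the loss vector, and put $\Sigma=\sum_i\sigma(r_i)$. Then

$$
\sum_i\pi_i\,d\log f_i=d\log c+d\Sigma/A.
$$

By (1) and (6), $(1-\xi)\Sigma+\xi A$ is constant. The right side is therefore $d\log V$, also for $\xi=1$, where $A$ is constant and $\sigma(r)=\log(1+r)$. This gives the first two identities in (3).

Let $r_{(k)}$ be the $k$-th smallest $r_i$. Rule (1) implies

$$
k\psi(r_{(k)})\le n\zeta\le k-1+n\psi(r_{(k)}).
$$

As $k-1<n\zeta<k$, we get $r_{(k)}\asymp1$. If $\xi\le1$, then $\phi$ is bounded, so $A\asymp1$. If $\xi>1$, then $A\asymp r_{\max}^{1-1/\xi}$. Hence

$$
c\asymp f_{(k)},\qquad c,\,Q\le CV,\qquad V\asymp c\ \ (\xi<1),\qquad V\asymp f_{\max}\ \ (\xi>1). \tag{7}
$$

It follows that $\dot V=-(V/Q)\|\dot w\|^2\le-\|\dot w\|^2/C$, which excludes blow-up in finite time.

Next, $\sum_i\pi_i\log(f_i/V)$ is bounded in terms of $n,\zeta,\xi$:

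- For $\xi<1$, we have $V\asymp c$, and $\phi(r)\log r$ is bounded.
- For $\xi=1$, the sum is $A^{-1}\sum_i[\phi(r_i)\log r_i-\log(1+r_i)]$, and each bracket is bounded.
- For $\xi>1$, we have $V\asymp f_{\max}$ and $\pi_i\le C(f_i/f_{\max})^{1-1/\xi}$.

Finally, $m'=(1-e^{-\ell})/\ell$. Thus $m'$ increases from $0$ to $1$ and is at least $1/(1+\ell)$. Also, $m''$ is bounded and vanishes at $+\infty$, and

$$
qm'(q)-m(q)=\log(1+\max\{-q,0\})+O(1).
$$

Euler's identity gives the third equation in (3) with

$$
D=\sum_i\pi_i\big(q_im'(q_i)-m(q_i)\big)-\sum_i\pi_i\log(f_i/V).
$$

The bounds on $D$ follow. ∎

### B Proof of Theorem 3

Constants may now depend on the trajectory.

**Growth.** The function $G$ is nondecreasing in time. Once $G>C_0$, equation (3) and the Cauchy–Schwarz inequality give

$$
\frac{d\log R}{dt}=\frac{QL(G+D)}{R^2}>0,\qquad
\dot G\ge\frac{QL^2(G+D)^2}{R^2}\ge L(G-C_0)\frac{d\log R}{dt}.
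$$

So $(G-C_0)/R^L$ is positive and nondecreasing. If $R$ were bounded, $Q$ would be bounded below and $\log R$ would grow linearly. Hence $R\to\infty$. By (7),

$$
G\le m(q_{[k]})+C, \tag{8}
$$

where $q_{[k]}$ is the $k$-th largest margin. Therefore $G\asymp R^L$ for large $t$.

**Finite length.** Put $\rho=R^{-L/4}$ and $\Gamma(v,\rho)=R^{-L}G(Rv)-\rho^2$. With $P_v=I-vv^\top$,

$$
\nabla_v\Gamma=R^{1-L}P_v\nabla G,\qquad \partial_\rho\Gamma=-4D\rho^3-2\rho=-(2+o(1))\rho.
$$

With $\omega=QR^{L-2}$, the flow reads

$$
\dot v=\omega\nabla_v\Gamma,\qquad \dot\rho=-\omega\,\frac{L^2(G+D)}{4R^L}\,\rho=\omega\chi\,\partial_\rho\Gamma,
$$

where $\chi\asymp1$ for large $t$. For some $\epsilon>0$, we obtain the angle condition of Absil et al. (2005):

$$
\dot\Gamma\ge\epsilon\|\nabla\Gamma\|\,\|(\dot v,\dot\rho)\|>0.
$$

In particular, $\Gamma$ increases to a limit $\Gamma_\infty\in(0,\infty)$.

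We use Theorem 1 of Kurdyka (1998). If $h$ is positive, differentiable and definable on a bounded open set, then there is a positive increasing $C^1$ function $\Psi$ with $\Psi'(h)\|\nabla h\|\ge1$ wherever $h$ is small enough.

Identify $(v,\rho)$, for $0<\rho<1$, with the point $(1+\rho)v$. This changes lengths and gradient norms by bounded factors. Taking $h=\Gamma_\infty-\Gamma$ on the set where it is positive gives

$$
\|\dot v\|\le-C\frac{d}{dt}\Psi(\Gamma_\infty-\Gamma)
$$

for large $t$. So $v$ has finite length and converges.

**Optimality conditions.** We have $\int\omega\|\nabla_v\Gamma\|^2dt<\infty$, while $\omega\asymp d\log R/dt$ has infinite integral. Choose times $t_j\to\infty$ along which $\nabla_v\Gamma\to0$ and $\alpha\to\bar\alpha$. The radial component of $R^{1-L}\nabla G$ tends to $L\Gamma_\infty$, so

$$
\sum_i\bar\alpha_i\nabla q_i(\bar v)=L\Gamma_\infty\bar v. \tag{9}
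$$

Since $R^{-L}m(q_i)\to\max\{\bar q_i,0\}$, inequality (8) gives $\theta\ge\Gamma_\infty>0$. By (7),

$$
R^{-L}\log r_i\to\theta-\max\{\bar q_i,0\}.
$$

This proves the statements about $u_i$. The three cases now follow from (9).

1. If $\xi<1$, then $\phi$ vanishes at $0$ and at $\infty$. So $\bar\alpha_i=0$ unless $\bar q_i=\theta$.
2. If $\xi=1$, then $A$ is constant and $A\alpha_i=m'(q_i)\,r_i/(1+r_i)$. Take $a=A\bar\alpha$.
3. If $\xi>1$, then $V\asymp f_{\max}$ gives $\min_i\bar q_i=\Gamma_\infty>0$. The bound $\pi_i\le C(f_i/f_{\max})^{1-1/\xi}$ gives $\bar\alpha_i=0$ unless $\bar q_i$ is minimal.

**Linear models.** Take a unit vector $w^\circ$ with $\langle w^\circ,z_i\rangle\ge\gamma>0$ for all $i$. Then

$$
\|\nabla G\|\ge\gamma\min_i m'(q_i)\ge\frac{\epsilon}{1+R},\qquad\text{so}\qquad \dot G\ge\frac{\epsilon\|\dot w\|}{1+R}.
$$

If $G$ were bounded, then $R$ would be bounded. But then $\dot G=Q\|\nabla G\|^2$ would be bounded away from zero, a contradiction. Hence $G\to\infty$. ∎

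### C Preliminary Lemmas

Let $\xi<1$. Fix a finite set $M$, a non-integer $\beta\in(0,|M|)$, and a positive probability vector $a$ on $M$ with largest entry $a_1$. Write $[p]$ for the projection of $p\in\mathbb R^M$ onto $\mathbf 1^\perp$.

Apply the construction of Section 4 to the losses $e^{-p_i}$, $i\in M$, with total weight $\beta$. This gives $r(p)$ and $\pi(p)$, which depend only on $[p]=-[\log r(p)]$. Set

$$
H(p)=-\log V,\qquad E(p)=H(p)-\langle a,p\rangle.
$$

By Appendix A, $\nabla H=\pi$. So $E$ depends only on $[p]$, and we regard it as a function on $\mathbf 1^\perp$. Its critical points correspond to the solutions of $\phi(r_i)\propto a_i$ and $\sum_M\psi(r_i)=\beta$.

**Lemma 11.**

1. *$E$ has finitely many critical points.*
2. *A critical point with all $r_i<r_*$ is a nondegenerate local maximum.*
3. *At a critical point with $\nabla^2H\preceq0$, we have $r_i\le r_*$ for all $i\ne1$.*
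4. *For all but finitely many $\beta\in(\inf U,|M|)$, the function $E$ has a nondegenerate local maximum.*

**Proof.** *Part 1.* A critical point is determined by the number $t=\phi(r_i)/a_i\in(0,\phi(r_*)/a_1]$ and by a branch of $\phi^{-1}$ for each $i$. For fixed branches, $\sum_i\psi(r_i)$ is definable in $t$ and analytic on the interior of the interval. It tends to an integer as $t\to0$, so it is not identically $\beta$. Hence it equals $\beta$ only finitely often.

*The Hessian.* Put $\phi_i=\phi(r_i)$, $e_i=-r_i\psi'(r_i)>0$, $s_i=r_i\phi'(r_i)$ and $\bar e=\sum_ie_i$. Then

$$
\phi_i=(1+\xi r_i)e_i,\qquad s_i=(1-r_i/r_*)e_i,\qquad e_i=(1-\xi)\phi_i+\xi s_i. \tag{10}
$$

Differentiating in a direction $h$, with the total weight fixed, gives

$$
d\phi_i=-s_i\Big(h_i-\frac{\sum_je_jh_j}{\bar e}\Big),\qquad A\,d\pi_i=d\phi_i-\pi_i\sum_jd\phi_j. \tag{11}
$$

Since $\nabla^2H\,\mathbf 1=0$, it suffices to consider $h$ with $\sum_i\phi_ih_i=0$. On this hyperplane, (10) and (11) give

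$$
W(h):=-A\,h^\top\nabla^2H\,h=\sum_is_ih_i^2-\frac{\xi}{\bar e}\Big(\sum_is_ih_i\Big)^2.
$$

*Part 2.* Here all $s_i>0$, and $\xi\sum_is_i<\bar e$ by (10). The Cauchy–Schwarz inequality shows that $W\succ0$.

*One sample past the peak.* Suppose one $s_j$ is negative and all the others are positive. Define

$$
N=\sum_i\frac{\phi_i^2}{s_i},\qquad \Delta=\sum_i\frac{\phi_i}{1-r_i/r_*}=(1-\xi)N+\xi A.
$$

We claim that

$$
W\succeq0\ \Rightarrow\ \Delta\le0,\qquad\qquad \Delta<0\ \Rightarrow\ W\succ0. \tag{12}
$$

The form $\langle h,h'\rangle_s=\sum_is_ih_ih'_i$ is nondegenerate with exactly one negative direction. Our hyperplane is the orthogonal complement, for this form, of $b=(\phi_i/s_i)_i$. Moreover, $\langle b,b\rangle_s=N$ and $\langle b,\mathbf 1\rangle_s=A$.

- If $N>0$, the hyperplane contains a negative vector. So $W\not\succeq0$, and $\Delta>0$.
- If $N=0$, it contains $b$. Here $W(b)=-\xi A^2/\bar e$ and $\Delta=\xi A$, in agreement with (12).
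- If $N<0$, the form is positive definite on the hyperplane. The projection of $\mathbf 1$ onto the hyperplane has squared norm $\sum_is_i-A^2/N$. Thus $W$ is semidefinite, or definite, exactly when the following number is nonnegative, or positive:
$$
\bar e-\xi\Big(\sum_is_i-\frac{A^2}{N}\Big)=\frac{A\Delta}{N}.
$$

This proves (12).

*Part 3.* Suppose $W\succeq0$ and $s_j<0$ for some $j\ne1$. If another $s_i\le0$, then a nonzero vector of the hyperplane supported on $\{i,j\}$ has $W<0$. So all other $s_i$ are positive, and $r_1<r_*<r_j$.

In terms of $u=\psi(r)$, we have $d\phi/du=\psi^{-1}(u)/r_*-1$, which is strictly convex in $u$. Since $a_j\le a_1$, the trapezoid inequality gives

$$
0\le\phi_1-\phi_j<\frac{\psi(r_1)-\psi(r_j)}2\Big(\frac{r_j}{r_*}+\frac{r_1}{r_*}-2\Big).
$$

Hence $r_j/r_*-1>1-r_1/r_*$. The positive term of index $1$ in $\Delta$ then outweighs its only negative term. So $\Delta>0$, contradicting (12).

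*Part 4.* The function $U$ is continuous, definable and analytic away from $r_*$, and $U(0+)=|M|$. Exclude the integers, the value $U(r_*)$, and the finitely many critical values of $U$. For any other $\beta\in(\inf U,|M|)$, the smallest solution $x$ of $U(x)=\beta$ has $U'(x)<0$ and gives a critical point of $E$.

If $x<r_*$, part 2 applies. If $x>r_*$, then $s_1<0$ and all other $s_i>0$. Differentiating $\phi(r_i(x))=(a_i/a_1)\phi(x)$ yields $xU'(x)=-\Delta s_1/\phi_1$. So $\Delta<0$, and (12) applies. ∎

Now let $M\subseteq S\subseteq[n]$ and $B=S\setminus M$. Suppose $|B|<n\zeta<|S|$, and take $\beta=n\zeta-|B|$. We call a margin vector $q$ *$T$-separated* if

$$
q_i\ge T,\qquad q_j-q_i\ge T,\qquad q_i-q_l\ge T\qquad(i\in M,\ j\in B,\ l\notin S). \tag{13}
$$

**Lemma 12.** *As $T\to\infty$, uniformly over $T$-separated $q$, we have $\log r_i=\log r_i(q_M)+o(1)$ for $i\in M$. Moreover,*

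$$
\alpha=\nabla H(q_M)+o(1),\qquad \partial\alpha/\partial q=\nabla^2H(q_M)+o(1),
$$

*where the right sides are padded with zeros outside $M$.*

**Proof.** The $k$-th smallest loss belongs to $M$, and $r_{(k)}\asymp1$. Hence $r_j\to0$ on $B$ and $r_l\to\infty$ off $S$. On $M$, we have $f_i=e^{-q_i}(1+o(1))$. The quantities $\psi(r_i),\phi_i,e_i,s_i$ are uniformly continuous in $\log r_i$, so

$$
\sum_M\psi(e^{-q_i}/c)=\beta+o(1).
$$

As a function of $\log c$, the left side is increasing. Its slope is bounded below within distance one of the actual value, again because $r_{(k)}\asymp1$. This proves the first claim.

Outside $M$, the numbers $\phi_i,e_i,s_i$ tend to zero, while $A$ and $\bar e$ stay bounded below. Formula (11), taken over all $n$ samples, gives the derivative of $\pi$ with respect to the variables $m(q_i)$. The remaining claims follow, since $m'$ and $m''$ are bounded and tend to $1$ and $0$ on $M$. ∎

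### D Proof of Theorem 6

The definition of $\theta$ gives $|B|\le k-1<n\zeta<k\le|S|$. Change time by $d\tau=QR^{2L-2}dt$, so that

$$
dw/d\tau=F(w):=R^{2-2L}\nabla G(w).
$$

By (3), $dR^L/d\tau=L^2(G+D)/R^L\asymp1$. Hence $\tau\to\infty$ and $R^L\asymp\tau$. The margins are $T$-separated with $T\to\infty$, and $p=[q_M(w)]$ satisfies $p=o(\tau)$.

**The weights converge.** Let $J$ have rows $\nabla q_i(\bar v)^\top$, $i\in M$, and let $K=JJ^\top\succ0$. By (9) and Euler's identity, $Ka$ is a multiple of $\mathbf 1$. Lemma 12 therefore gives

$$
\frac{dp}{d\tau}=[K\nabla E(p)]+o(1),\qquad \frac{dE}{d\tau}=\nabla E^\top K\nabla E+o(1). \tag{14}
$$

If $\pi_i(p)\ge a_i/2$ for all $i$, then every $\phi(r_i(p))$ is bounded below, so $p$ lies in a fixed closed ball. Outside that ball, $dE/d\tau\ge\epsilon>0$ for large $\tau$.

Since $E$ is Lipschitz, $E(p(\tau))=o(\tau)$, so every excursion from the ball ends. A late excursion lasts at most the oscillation of $E$ on the ball divided by $\epsilon$. The speed of $p$ is bounded, and so $p$ is bounded.

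We now use Corollary 6.6 of Benaïm (1999). A bounded solution of $p'=X(p)+o(1)$ converges to a zero of $X$, provided the Lipschitz field $X$ has a strict Lyapunov function and finitely many zeros. By (14) and Lemma 11(1), $p$ converges to a critical point $p^*$ of $E$. Together with Lemma 12, this proves the first part of the theorem.

**Unstable limits have measure zero.** We adapt the cone argument of stable manifold theory. Fix $B$, $M$ and a limit pair $(\bar v,p^*)$ for which $\nabla^2H(p^*)$ has a positive eigenvalue. Put

$$
\mathcal U_\delta=\{w:\ R>1/\delta,\ \|v-\bar v\|<\delta,\ \|[q_M(w)]-p^*\|<\delta\}.
$$

By homogeneity,

$$
DF(w)=\sum_{i,j}\frac{\partial\alpha_i}{\partial q_j}\nabla q_i(v)\nabla q_j(v)^\top+O(R^{-L}).
$$

By Lemma 12, $DF\to P:=J^\top\nabla^2H(p^*)J$ uniformly on $\mathcal U_\delta$ as $\delta\to0$. Since $J$ is onto, the symmetric matrix $P$ has top eigenvalue $\nu>0$. Let $\Pi$ project onto its eigenspace.

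A nonzero $z$ in this eigenspace has $[Jz]\ne0$, because $\nabla^2H\,\mathbf 1=0$. Choose $\epsilon,\eta>0$ such that

$$
\|[Jz]\|\ge2\eta\|z\|\quad\text{on the cone}\quad\|z-\Pi z\|\le\epsilon\|\Pi z\|.
$$

Let $Z_\delta$ be the Borel set of points whose forward orbit stays in $\mathcal U_\delta$. Suppose $w(\tau)$ and $w(\tau)+z(\tau)$ are two such orbits. Suppose also that $0\ne z(0)=\Pi z(0)$, and that $R^{L-1}\|z\|<2\delta/\eta$ initially.

While $R^{L-1}\|z\|\le2\delta/\eta$, the segment between the two orbits lies in $\mathcal U_{C\delta}$. Hence $z'=(P+o(1))z$, where $o(1)$ refers to $\delta\to0$. For some $\nu'<\nu$,

$$
\|\Pi z\|'\ge\nu\|\Pi z\|-o(1)\|z\|,\qquad \|z-\Pi z\|'\le\nu'\|z-\Pi z\|+o(1)\|z\|.
$$

For small $\delta$, the vector $z$ therefore stays in the cone and grows exponentially. At some finite time $R^{L-1}\|z\|=2\delta/\eta$, and then

$$
\|[q_M(w+z)-q_M(w)]\|=R^{L-1}\|[(J+o(1))z]\|>2\delta.
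$$

This is impossible for two points of $\mathcal U_\delta$. So $Z_\delta$ meets each line parallel to a fixed top eigenvector in isolated points. By Fubini's theorem, $Z_\delta$ is null.

Each unstable pair thus has its own $\delta$. By Lindelöf's theorem, countably many of the corresponding neighborhoods in $(v,p)$ cover all unstable pairs, over all choices of $B$ and $M$. A trajectory with an unstable limit then lies in one of countably many null sets at some integer time $t$. The time-$t$ map of (2) is a $C^1$ diffeomorphism onto its image. Hence these initializations form a null set.

**Counting.** For every other initialization, $\nabla^2H(p^*)\preceq0$. Lemma 11(3) gives $\lim u_i\ge u_*$ on $M\setminus\{1\}$, and $\lim u_i=1$ on $B$. Therefore

$$
n\zeta=|B|+U(\lim r_1)\ge\operatorname{cost}(S)\qquad\text{and}\qquad n\zeta>u_*(|S|-1).\qquad∎
$$

### E Proof of Theorem 8

**Genericity.** The argument is as in Soudry et al. (2018). By Carathéodory's theorem, $\hat w_S$ is a positive combination of linearly independent active vectors, and it is determined by those vectors. Any further $z_j$ satisfies $\langle\hat w_S,z_j\rangle=1$ only on a null set of data.

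**Necessity.** Theorem 3 applies to every trajectory. The problem $(\mathrm P_S)$ is convex, so $\bar v/\theta=\hat w_S$. Thus the retained set is closed, the limit is regular, and $n\zeta<|S|$. Theorem 6 gives $\operatorname{cost}(S)\le n\zeta$ outside a null set. Equality occurs for only finitely many $\zeta$.

**Sufficiency.** By Lemma 11(4), it is enough to prove the following.

**Lemma 13.** *Let $S$ be closed, with linearly independent active set $M$, positive multipliers $a$, and $|B|<n\zeta<|S|$. Let $p^*$ be a nondegenerate local maximum of $E$. Then there are a neighborhood $\mathcal N$ of $p^*$ and a number $T$ such that every trajectory meeting*

$$
\mathcal T=\{w:\ [q_M(w)]\in\mathcal N,\ q(w)\text{ is }T\text{-separated}\}
$$

*retains $S$. The set $\mathcal T$ has nonempty interior.*

**Proof.** Take $\mathcal N$ to be a small compact component of a superlevel set of $E$, with $\nabla E\ne0$ on its boundary. Then take $T$ large. By Lemma 12, $F$ is as close as we wish on $\mathcal T$ to $\sum_Ma_iz_i$, which is a positive multiple of $\hat w_S$.

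Since $S$ is closed, every linear function on the left of (13) increases at a rate bounded below. Formula (14) holds on $\mathcal T$ and gives $dE/d\tau>0$ whenever $[q_M]\in\partial\mathcal N$. So $\mathcal T$ is forward invariant.

Along a trajectory in $\mathcal T$, the differences of margins within $M$ stay bounded, while those in (13) grow in proportion to $R$. The retained set is therefore $S$. Finally, choose $w'$ with $[q_M(w')]=p^*$. Then $w'+t\hat w_S$ is an interior point of $\mathcal T$ for large $t$. ∎

### F Proofs of Corollary 9 and Proposition 10

**Corollary 9.** Every nonempty $S$ is closed, with $M=S$ and uniform multipliers. The point $p=0$ is critical and has weights $n\zeta/|S|>u_*$. Lemmas 11(2) and 13 apply.

If $\zeta>u_*$, take $S=[n]$. The trajectory from $w=0$ has equal margins that tend to infinity, so it enters the interior of $\mathcal T$. By continuous dependence, so do the trajectories from nearby points. ∎

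**Proposition 10.** The $z_i$ are linearly independent. Suppose $w$ moves along $\sum_i\alpha_iz_i$, where $\alpha_i=\alpha_I$ on inliers and $\alpha_i=\alpha_O$ on outliers. The gap between inlier and outlier margins then changes at the rate

$$
(1+2\Lambda\lambda)(\kappa\alpha_I-\alpha_O). \tag{15}
$$

*Part 1.* Start at $w=0$. By symmetry, the margins are equal within each group. Rule (1) gives $u_I\le\zeta/(1-\lambda)<u_\kappa$, so $r_I$ exceeds $r_\kappa$ by a fixed amount.

While the gap is nonnegative, $r_O\ge r_I$ and $m'(q_O)\le m'(q_I)$. The ratio $\alpha_O/\alpha_I$ is then at most $\phi(r_*)/\phi(r_I)$ if $r_I\le r_*$, and at most $1$ otherwise. In both cases it is at most a constant smaller than $\kappa$. By (15), the gap grows at a rate of at least $\epsilon\|\dot w\|$, and so it is at least $\epsilon R$.

Since $\zeta<1-\lambda$, the retained set consists of the inliers. Its multipliers are uniform, and $p\equiv0$ has weights $\zeta/(1-\lambda)>u_*$. By Lemmas 11(2) and 13, the trajectory enters the interior of $\mathcal T$. So do the trajectories from nearby points.

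*Part 2.* By (15), coefficients in the ratio $a_O=\kappa a_I$ give equal margins. These margins are positive, because the Gram matrix is positive definite. So these coefficients are the multipliers of $(\mathrm P_{[n]})$, and all its constraints are active.

Let $r_O$ run over $(0,r_*]$, and define $r_I<r_*$ by $\phi(r_I)=\phi(r_O)/\kappa$. The mean weight decreases continuously from $1$ to $\zeta_{\rm mem}$. For $\zeta>\zeta_{\rm mem}$, Lemmas 11(2) and 13 apply.

If there are at least two outliers, either of two can serve as index $1$ in Theorem 6. Outside a null set, retaining $[n]$ then forces $\lim r_i\le r_*$ for all $i$. This implies $\zeta\ge\zeta_{\rm mem}$.

*Part 3.* Concavity gives $\sigma\ge\phi$, so $1-\psi\ge\phi$ by (6). Therefore

$$
1-u_\kappa\ge\frac{\phi(r_*)}{\kappa}>\frac{\lambda}{1-\lambda}\cdot\frac{u_*}{1-\xi}.
$$

Substituting this into the definition of $\zeta_{\rm mem}$ proves the claim. ∎
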